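# Compatibility of single risk copula models for more than two competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With more than two competing risks, each risk of interest is often analysed by pooling the others and joining the two resulting durations with a bivariate copula. This paper asks when these separate models can be true at the same time. We give a necessary and sufficient condition for arbitrary bivariate laws. Under a mild monotonicity assumption, the copulas are compatible with every observed law if and only if they equal one Archimedean copula whose generator, when all risks are modelled, is 3-monotone where it is positive. The order three does not depend on the number of risks $d$, whereas the existing justification of pooling needs order $d$. Positive risk-specific Clayton parameters must coincide when follow-up is complete and the cause shares stay away from zero. For incomplete follow-up we find the order of their largest possible difference.

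## 1 Introduction

Competing risks data record the smallest of several latent durations $T_1,\dots,T_d$ and its index. They do not identify the latent margins (Tsiatis, 1975), although for two risks a known copula does (Zheng and Klein, 1995; Rivest and Wells, 2001). For $d\ge3$ it is therefore convenient to pair a risk of interest $T_j$ with the pooled duration $C_j=\min_{i\ne j}T_i$. The single risk approach of Lo and Wilke (2022) also estimates the copula parameter of this pair, leaving the law of $C_j$ unspecified. Using it for one risk after another yields one parameter per risk. In their analysis of three exits from unemployment benefits, the estimates of Kendall's $\tau$ are $0.54$, $0.66$ and $-0.17$.

Each of these models describes the same latent vector. We ask whether any latent vector satisfies all of them. To our knowledge this question has not been studied, and three strands of work come closest to it.

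The first starts from a $d$-dimensional copula. Lo and Wilke (2010) justify pooling by taking it to be Archimedean. The generator must then be $d$-monotone (McNeil and Nešlehová, 2009, Theorem 2.2), and completely monotone if it is to serve for every $d$ (Kimberling, 1974). This is only a sufficient condition, and it says nothing about risk-specific copulas.

The second identifies the copula from restrictions on the margins (Wang, 2023; Deresa and Van Keilegom, 2024) or from excluded covariates (Hiabu et al., 2025; Tedesco, 2026). Akhmedov (2026) characterises the observed laws that a two risks model with exclusion restrictions can generate. These papers concern one copula, while our restrictions arise between several.

The third studies distributions with prescribed parts. Genest et al. (1995) show that only the independence copula can join arbitrary multivariate margins. Durante et al. (2007) consider compatibility of the three bivariate margins of a trivariate copula. Rychlik (1994) and Jaworski (2009) describe the possible laws of an order statistic when the univariate margins are given. Our construction shares an idea with the last two papers: first choose the coordinate that attains a minimum, then place the others above it. Here several overlapping minima must be matched at once, each jointly with a further variable.

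Our contributions are the following. (i) We characterise compatibility of arbitrary laws for the pairs $(T_j,C_j)$ by at most $2d+1$ explicit families of inequalities. (ii) We find the exact condition for pooling with a common Archimedean generator. It is 3-monotonicity for every $d$, and it disappears if one risk is left unmodelled. (iii) We show, without assuming an Archimedean form, that no other strictly increasing copulas are compatible with all observed laws. (iv) For a fixed observed law, we quantify how far Clayton parameters can differ.

Section 2 sets out the model, Section 3 states the results, and Section 4 returns to the unemployment example. All proofs are in Supplementary Material S.I.

## 2 The model

We introduce the observed law, the single risk models and the copulas in turn. Covariates are suppressed, and every statement can be read conditionally on them.

### 2.1 Competing risks

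Let $d\ge3$. A *latent vector* is a random vector $(T_1,\dots,T_d)$ in $(0,\infty]^d$ whose minimum $X$, when finite, is almost surely attained by a unique index $\delta$. Its *observed law* consists of the functions $F_j(t)=\Pr(X\le t,\delta=j)$. We write $F=\sum_jF_j$ and $\pi=1-F$, and call $p_j=dF_j/dF$ the *share* of risk $j$.

**Assumption 1.** Each $F_j$ is continuous, and $\pi(t)>0$ for all finite $t$.

All observed laws below satisfy Assumption 1. A bounded observation window is covered by mapping it onto $[0,\infty)$ and recording later latent times as $\infty$. We therefore allow $\pi(\infty)>0$. Follow-up is *complete* if $\pi(\infty)=0$.

### 2.2 Single risk models

A *single risk model* for risk $j$ is a law $Q_j$ for a pair $(T_j,C_j)$ in $(0,\infty]^2$ that has no finite ties and reproduces the data:
$$Q_j(T_j\le t,\,T_j<C_j)=F_j(t),\qquad Q_j(C_j\le t,\,C_j<T_j)=F(t)-F_j(t).$$
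Its joint survival function is $H_j$, and its marginal survival functions are $S_j$ and $R_j$. For Borel subsets $B$ of $D=\{(x,y):0<x<y\le\infty\}$ put
$$\mu_j(B)=Q_j\{(T_j,C_j)\in B\},\qquad \nu_j(B)=Q_j\{(C_j,T_j)\in B\},$$
and let both measures vanish off $D$. Their first marginals are $dF_j$ and $d(F-F_j)$. Together with the mass $\pi(\infty)$ at $(\infty,\infty)$, they determine $Q_j$.

Risks $1,\dots,m$ are modelled, where $2\le m\le d$. The models $Q_1,\dots,Q_m$ are *compatible* if some latent vector has the given observed law and satisfies $(T_j,\min_{i\ne j}T_i)\sim Q_j$ for all $j\le m$.

### 2.3 Copula model

Copulas $\mathcal K_1,\dots,\mathcal K_m$ are *compatible with an observed law* if there are compatible single risk models such that
$$H_j(s,t)=\mathcal K_j[S_j(s),R_j(t)],\qquad 0\le s,t<\infty,\quad j\le m. \tag{1}$$

**Assumption 2.** Each $\mathcal K_j$ is strictly increasing in each argument wherever it is positive.

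This holds for copulas with a positive density and for all Archimedean copulas. A *generator* is a continuous, convex, nonincreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=1$ and $\phi(\infty)=0$. Its copula is $\mathcal K_\phi(s,r)=\phi(\phi^{-1}(s)+\phi^{-1}(r))$. Let $L=\inf\{u:\phi(u)=0\}\le\infty$, and let $g$ be minus the right derivative of $\phi$. We call $\phi$ *3-monotone on $(0,L)$* if $g$ is convex on that interval.

The next lemma is the formula of Rivest and Wells (2001). We include a proof because we use it without smoothness conditions.

**Lemma 1.** *Let $U=\phi^{-1}(\pi)$, $u_j(t)=\int_0^tp_j\,dU$ and $v_j=U-u_j$. There is exactly one single risk model for risk $j$ with copula $\mathcal K_\phi$, namely $H_j(s,t)=\phi(u_j(s)+v_j(t))$. For $x<y<\infty$,*
$$\begin{aligned}\mu_j(dx\times(y,\infty])&=g(u_j(x)+v_j(y))\,du_j(x),\\ \nu_j(dx\times(y,\infty])&=g(u_j(y)+v_j(x))\,dv_j(x).\end{aligned}\tag{2}$$

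Thus an Archimedean single risk model with free margins, taken alone, fits every observed law.

## 3 Compatibility

### 3.1 A general criterion

**Proposition 1.** *If $m<d$, the models $Q_1,\dots,Q_m$ are compatible if and only if*
$$\sum_{j\le m,\ j\ne i}\mu_j(I\times(y,\infty])\le\nu_i(I\times(y,\infty]) \tag{C1}$$
*for all $i\le m$, all finite $y$ and all Borel sets $I\subset(0,y)$. If $m=d$, they are compatible if and only if (C1) holds and, as measures on $D$,*
$$\mu_j\le\sum_{i\ne j}\nu_i\quad\text{for every }j, \tag{C2}$$
$$\sum_j\mu_j\le\sum_j\nu_j. \tag{C3}$$

When risk $j$ fails first, $C_j$ is the second latent failure time. Condition (C1) says that no remaining risk precedes this time. Conditions (C2) and (C3) say that some remaining risk attains it. An unmodelled risk can always do so, which is why they drop out when $m<d$. For Archimedean copulas, (2) expresses all three conditions through the observed law and the generators.

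Incompatibility cannot be detected from the curves $S_j$ alone. Given $(X,\delta)$, draw each modelled $T_i$ with $i\ne\delta$ from the conditional law of $\nu_i$ given $X$. This always reproduces the observed law and every $S_i$. What can fail is the set of copula assumptions from which the curves were derived.

### 3.2 A common Archimedean copula

**Proposition 2.** *Let $\mathcal K_1=\dots=\mathcal K_m=\mathcal K_\phi$.*

*(i) If $m<d$, the copulas are compatible with every observed law.*

*(ii) If $m=d$ and $\phi$ is 3-monotone on $(0,L)$, they are compatible with every observed law.*

*(iii) If $m=d$ and they are compatible with the law in which all cause-specific hazards equal one, then $\phi$ is 3-monotone on $(0,L)$. If $\phi\in C^3(0,L)$, the same follows from compatibility with any one law that has continuous positive cause-specific hazards and complete follow-up.*

For the Clayton generator $\phi_\theta(u)=(1+\theta u)_+^{-1/\theta}$, with $\theta\ge-1$ and $\phi_0(u)=e^{-u}$, we have $g=\phi_\theta^{1+\theta}$ on $(0,L)$. The condition in (ii) becomes
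$$\tau\ge-1/3\quad\text{or}\quad\tau=-1,\qquad\text{where }\tau=\theta/(\theta+2).$$
By comparison, a $d$-dimensional Clayton copula exists only for $\tau\ge-1/(2d-3)$ (McNeil and Nešlehová, 2009, Example 2.3).

The gain does not rely on infinite latent times. For the Frank copula with $\theta<0$, $g$ is proportional to $w/(1+w)$ with $w=(e^{-\theta}-1)e^{-u}$, which is convex exactly when $\theta\ge-\log2$. Here $L=\infty$, so complete follow-up and shares bounded away from zero make every $T_j$ finite. A fixed negative dependence between each risk and the rest is thus possible for any number of risks.

This freedom is specific to isolating one risk at a time.

**Proposition 3.** *Let $L=\infty$. The generator $\phi$ is completely monotone if and only if, for every $d$ and every observed law, some latent vector with that law has the following property: $(\min_{i\in J}T_i,\min_{i\notin J}T_i)$ has survival copula $\mathcal K_\phi$ for every set $J$ of one or two risks.*

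### 3.3 General copulas

We now allow the copulas to be different, asymmetric and non-Archimedean.

**Proposition 4.** *Under Assumption 2 the following are equivalent.*

*(a) $\mathcal K_1,\dots,\mathcal K_m$ are compatible with every observed law.*

*(b) They are compatible with every observed law that has smooth positive cause-specific hazards.*

*(c) They all equal one Archimedean copula $\mathcal K_\phi$ and, if $m=d$, $\phi$ is 3-monotone on $(0,L)$.*

The Archimedean form is usually adopted because it gives closed formulas. Proposition 4 shows that it is forced once two out of three or more risks are modelled and the copulas are to be compatible whatever the data.

### 3.4 Risk-specific Clayton parameters

Different copulas may still be compatible with a particular observed law. Let $\mathcal K_j$ be Clayton with parameter $\theta_j\ge-1$. By (2), condition (C1) says that for each $y$ and $F$-almost every $x<y$,
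$$\sum_{j\le m,\ j\ne i}p_j(x)\left[\frac{H_j(x,y)}{\pi(x)}\right]^{1+\theta_j}\le(1-p_i(x))\left[\frac{H_i(y,x)}{\pi(x)}\right]^{1+\theta_i}. \tag{3}$$
We measure the length of follow-up by $A=-\log\pi(\infty)\in(0,\infty]$.

**Proposition 5.** *(i) Suppose the copulas are compatible with the observed law. If $i,j\le m$, $\theta_i>0$ and $p_i,p_j\ge\varepsilon>0$ almost everywhere, then*
$$\theta_i-\theta_j\le\frac{(2+1/\theta_i)\log(1/\varepsilon)}{A}. \tag{4}$$
*In particular, suppose that follow-up is complete, the modelled shares are bounded away from zero and some $\theta_i$ is positive. Then the copulas are compatible if and only if $\theta_1=\dots=\theta_m$.*

*(ii) The order $1/A$ is sharp. For each $\theta>0$ there is $c=c(\theta,d)>0$ such that, if all shares equal $1/d$ and $A<\infty$, the copulas are compatible whenever $\max_j|\theta_j-\theta|\le c/(1+A)$.*

*(iii) Let $m=d$ and let all $\theta_j$ be positive. If a latent vector with almost surely finite coordinates satisfies (1), then $\min_j\theta_j$ is attained at least twice.*

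Part (iii) needs no condition on the shares. Pairwise distinct positive parameters for all $d$ risks are never realised by finite latent durations.

## 4 Application

The unemployment example of Lo and Wilke (2022) has three modelled exits and a residual category, so $m=3$ and $d=4$. In the Clayton family their point estimates correspond to
$$(\theta_1,\theta_2,\theta_3)=(2.317,\ 3.931,\ -0.294).$$
By Proposition 5(i), these values are incompatible with every observed law that has complete follow-up and modelled shares bounded away from zero.

The conflict can arise early in the follow-up. For illustration, let all four shares equal $1/4$, and take $i=2$ and $\pi(y)/\pi(x)=1/2$. The left side of (3) is
$$\sum_{j=1,3}\tfrac14\left(\tfrac14+\tfrac34\,2^{\theta_j}\right)^{-1-1/\theta_j}\approx0.21,$$
and the right side is $\tfrac34(\tfrac34+\tfrac14\,2^{\theta_2})^{-1-1/\theta_2}\approx0.11$. Follow-up past the median duration already makes the models incompatible.

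This is not a rejection of the empirical model. The shares above are hypothetical, we have not used the data, and the three reported confidence intervals overlap on $\tau\in[0.0805,0.1481]$. By Proposition 2(i), any common value of $\tau$ is compatible.

## 5 Summary and Conclusion

Single risk models that each fit the data can contradict one another, and Proposition 1 states exactly when they do. Under Assumption 2, a common Archimedean copula is the only specification that can avoid this for all data. It needs at most 3-monotonicity, however many risks there are.

Estimated risk-specific parameters can be checked against (C1)–(C3), or a common admissible parameter can be imposed. Our results are at the population level, and we do not derive a sampling theory for such a check. The latent vector we construct need not be unique or have a density.

# Supplementary Material

## S.I: Proofs

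**Proof of Lemma 1.** A model with copula $\mathcal K_\phi$ and overall survival $\pi$ has survival function $\phi(u(s)+v(t))$, where $u,v\ge0$ are nondecreasing and $u+v=U<L$. Conversely, any such $u,v$ define a law for a pair $(T,C)$ on $(0,\infty]^2$. Since $U$ is continuous, so are $u$ and $v$. Hence
$$\Pr(s<T\le t,\,C>y)=\int_s^tg(u(x)+v(y))\,du(x). \tag{S1}$$
Use this with $y=t$ and with $y=s$. As $g$ is nonincreasing,
$$\begin{aligned}g(U(t))[u(t)-u(s)]&\le\Pr(s<T\le t,\,T<C)\\&\le\Pr(s<T\le t,\,T\le C)\le g(U(s))[u(t)-u(s)].\end{aligned}$$
Sum over finer and finer partitions of a compact interval on which $U>0$. Both outer sums tend to $\int g(U)\,du$, because $g\circ U$ is bounded and monotone there and $u$ is continuous. The set $\{U=0\}$ carries no mass of $T$. So there are no finite ties, and $\Pr(T\in dx,\,T<C)=g(U)\,du$.

We have $dF=g(U)\,dU$ and $0<g<\infty$ on $(0,L)$. The pair therefore reproduces the data if and only if $du=p_j\,dU$. Formula (2) is (S1) and its mirror image. $\square$

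**Proof of Proposition 1.** *Necessity.* The events $\{\delta=j,X\in I,C_j>y\}$, $j\ne i$, are disjoint and contained in $\{\delta\ne i,X\in I,T_i>y\}$. This gives (C1). Since $C_j=T_i$ for some $i\ne j$,
$$\{\delta=j,(X,C_j)\in B\}\subset\bigcup_{i\ne j}\{\delta\ne i,(X,T_i)\in B\}.$$
For $m=d$ this gives (C2). The left sides are disjoint in $j$, so their union gives (C3).

*Sufficiency, Step (a): choosing the second failure.* We find measures $\rho_{jk}$ on $D$, for $j\le m$ and $k\le d$, with
$$\rho_{jj}=0,\qquad\sum_k\rho_{jk}=\mu_j,\qquad\gamma_k:=\sum_j\rho_{jk}\le\nu_k\quad(k\le m). \tag{S2}$$
If $m<d$, take $\rho_{jd}=\mu_j$ and all others zero.

If $m=d$, let $a_j$ and $b_j$ be the densities of $\mu_j$ and $\nu_j$ with respect to $\lambda=\sum_j(\mu_j+\nu_j)$. We use the supply–demand theorem (Gale, 1957). In a finite bipartite network with unlimited edge capacities, all demands can be met if and only if no set of demand nodes asks for more than the total supply of its neighbours.

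Join demand $a_j$ to supply $b_k$ when $k\ne j$. The condition for a singleton is (C2). A larger set has every supply node as a neighbour, so its condition follows from (C3). Thus, at $\lambda$-almost every point, there are $r_{jk}\ge0$ with $r_{jj}=0$, $\sum_kr_{jk}=a_j$ and $\sum_jr_{jk}\le b_k$. The solution set is compact and has a closed graph in $(a,b)$, so it admits a Borel selection. Then $d\rho_{jk}=r_{jk}\,d\lambda$ satisfies (S2).

*Step (b): the first two failures.* With probability $\pi(\infty)$, set $X$ and all $T_i$ equal to $\infty$. On the remaining event define $(X,\delta,Y,\kappa)$ as follows. For $j\le m$ let
$$\Pr(\delta=j,\,\kappa=k,\,(X,Y)\in B)=\rho_{jk}(B).$$
For $j>m$ let $\Pr(\delta=j,X\in dx)=dF_j(x)$, with $Y=X$ and $\kappa=0$. Put $T_\delta=X$, and put $T_\kappa=Y$ if $\kappa\ne0$. For $i>m$ with $i\notin\{\delta,\kappa\}$, put $T_i=\infty$.

*Step (c): the remaining failures.* Fix $i\le m$ and let $E_i=\{X<\infty,\ i\notin\{\delta,\kappa\}\}$. Let $\alpha_i=\Pr(E_i,(X,Y)\in\cdot)$ and $\beta_i=\nu_i-\gamma_i\ge0$. Both have as first marginal $d(F-F_i)$ minus the first marginal of $\gamma_i$. For $I\subset(0,y)$, (C1) gives
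$$\alpha_i(I\times(y,\infty])=\Big(\sum_{j\le m,\,j\ne i}\mu_j-\gamma_i\Big)(I\times(y,\infty])\le\beta_i(I\times(y,\infty]).$$
For $I\subset[y,\infty)$ the inequality between the outer terms also holds, because $\beta_i$ is carried by $D$ and the right side is then its whole mass above $I$.

Disintegrate both measures with respect to $x$ and let $y$ run through the positive rationals. For almost every $x$, the conditional law $\alpha_{i,x}$ is stochastically smaller than $\beta_{i,x}$. The randomised probability integral transform gives a variable $V_i$, uniform conditionally on $E_i$ and $X$, such that $Y$ is the $V_i$-quantile of $\alpha_{i,X}$ on $E_i$. Define $T_i$ on $E_i$ as the $V_i$-quantile of $\beta_{i,X}$. Then $T_i\ge Y$ on $E_i$ and $\Pr(E_i,(X,T_i)\in\cdot)=\beta_i$. In particular $T_i>X$ on $E_i$.

*Step (d): verification.* On $\{X<\infty\}$ the minimum is attained only by $\delta$, so the observed law is correct. Let $j\le m$. On $\{\delta=j\}$ we have $(T_j,C_j)=(X,Y)$, which contributes $\mu_j$. On $\{X<\infty,\delta\ne j\}$ we have $(C_j,T_j)=(X,T_j)$, which contributes $\gamma_j+\beta_j=\nu_j$. Hence $(T_j,C_j)\sim Q_j$. $\square$

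**Remark S1.** If $m=d$, letting $y\to\infty$ in (C1) gives $\sum_{j\ne i}\mu_j\le\nu_i$ on the line $y=\infty$. This implies (C2) and (C3) on that line. Once (C1) holds, they need only be checked for finite $y$.

**Proof of Proposition 2.** Define $u_k$ as in Lemma 1 for all $k\le d$, so that $v_j=\sum_{k\ne j}u_k$. For $x<y$ let $\Delta_k=u_k(y)-u_k(x)\ge0$. For $i\ne j$,
$$u_j(x)+v_j(y)=U(x)+\sum_{k\ne j}\Delta_k\ \ge\ U(x)+\Delta_i=u_i(y)+v_i(x). \tag{S3}$$
Both sides lie in $[U(x),U(y)]$.

(i) Since $g$ is nonincreasing and $\sum_{j\le m,j\ne i}du_j\le dv_i$, (2) and (S3) give (C1) for every $m$. Proposition 1 yields (i).

(ii) The convex function $g$ is locally absolutely continuous on $(0,L)$, and $h=-g'$ has a nonnegative, nonincreasing version. By (2), for finite $y$,
$$\begin{aligned}\mu_j(dx,dy)&=\sum_{i\ne j}h(u_j(x)+v_j(y))\,du_j(x)\,du_i(y),\\ \nu_i(dx,dy)&=\sum_{j\ne i}h(u_i(y)+v_i(x))\,du_j(x)\,du_i(y).\end{aligned}\tag{S4}$$
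By (S3), the term with indices $(j,i)$ in the first line is at most the corresponding term in the second. Summing over $i$ gives (C2), and summing over both indices gives (C3). Apply Remark S1 and Proposition 1.

(iii) In both cases $U$ is an increasing homeomorphism onto $[0,L)$, and we use it as the time scale.

For equal hazards, $H_j(x,y)=\phi(px+qy)$ with $p=1/d$ and $q=1-p>p$. Put
$$G_e(w)=\phi(w)-\phi(w+pe)-\phi(w+qe)+\phi(w+e).$$
Condition (C3) on $(x,x+e]\times(y,y+e]$, where $x+e\le y$ and $y+e<L$, reads
$$G_e(px+qy)\le G_e(qx+py).$$
Replace $(x,y)$ by $(x+z,y+z)$ and average $z$ against a smooth density supported in $(0,\eta)$. The inequality then holds, for $y+e<L-\eta$, with $\phi$ replaced by the corresponding smooth average $\bar\phi_\eta$. Divide by $pqe^2$ and let $e\to0$ to get
$$\bar\phi_\eta''(px+qy)\le\bar\phi_\eta''(qx+py).$$
Dividing the difference by $y-x$ and letting $y\downarrow x$ gives $(q-p)\bar\phi_\eta'''(x)\le0$. So $-\bar\phi_\eta'$ is convex on $(0,L-\eta)$. As $\eta\to0$ it converges pointwise to the right-continuous function $g$, which is therefore convex.

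In the second case the densities in (S4) are continuous, and (C3) gives, for $0<x<y<L$,
$$\sum_{i\ne j}p_j(x)p_i(y)\Big[\phi''\Big(x+\sum_{k\ne j}\Delta_k\Big)-\phi''(x+\Delta_i)\Big]\le0.$$
Divide by $y-x$ and let $y\downarrow x$. The limit is $\phi'''(x)\sum p_i(x)p_j(x)p_k(x)$, where the sum runs over distinct $i,j,k$ and is positive. Hence $\phi'''\le0$ on $(0,L)$. $\square$

**Proof of Proposition 3.** A completely monotone generator defines an Archimedean copula in every dimension (Kimberling, 1974). The survival function $\phi(\sum_ju_j(t_j))$ has the required property, and it has the given observed law by Lemma 1.

Conversely, fix $b_1,\dots,b_k>0$ and take $k$ groups of $n\ge3$ risks each. Choose the observed law for which $u_j(t)=b_lt$ for every risk $j$ in group $l$. It has $\pi(t)=\phi(nt\sum_lb_l)$ and constant shares. Applying Lemma 1 to a pooled pair gives
$$\Pr(T_i>1,T_j>1)=\phi(u_i(1)+u_j(1)),\qquad i\ne j.$$
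Let $Z_l$ be the fraction of group $l$ with latent time above one. Then $E(Z_lZ_{l'})=\phi(b_l+b_{l'})+O(1/n)$. So the matrix $(\phi(b_l+b_{l'}))$ is positive semidefinite.

A continuous function on $(0,\infty)$ for which all such matrices are positive semidefinite has the form $\int_{\mathbb R}e^{-uw}\,\sigma(dw)$ with $\sigma\ge0$ (Widder, 1934). Since $\phi$ is bounded, $\sigma$ is carried by $[0,\infty)$, and $\phi$ is completely monotone. $\square$

**Proof of Proposition 4.** Proposition 2 shows that (c) implies (a), and (a) implies (b). Assume (b). We first show that for all $a,b,c\in[0,1]$,
$$\mathcal K_2[c,\mathcal K_1(b,a)]\le\mathcal K_1[b,\mathcal K_2(c,a)]. \tag{S5}$$
We may assume that the left side is positive.

*Step (a): a limiting observed law.* Let only risk 3 act on $(0,1]$, only risk 1 on $(1,2]$, and only risk 2 on $(2,3]$. Choose constant hazards on these intervals, possibly zero, so that
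$$\pi(1)=a,\qquad\pi(2)=\mathcal K_1(b,a),\qquad\pi(3)=\mathcal K_2[c,\mathcal K_1(b,a)].$$
Approximate all $d$ hazards in $L^1[0,3]$ by smooth positive ones, and take the latent vectors provided by (b). Along a subsequence, the numbers $S_j(t)$ and $R_j(t)$ converge for $j=1,2$ and $t=0,1,2,3$. We use the same symbols for the limits. By continuity, $\mathcal K_j[S_j(t),R_j(t)]=\pi(t)>0$.

*Step (b): the limiting margins.* For each approximating vector, $\Pr(s<T_j\le t<C_j)$ is at most the increment of its $F_j$ on $(s,t]$. In the limit,
$$0\le\mathcal K_j[S_j(s),R_j(t)]-\mathcal K_j[S_j(t),R_j(t)]\le F_j(t)-F_j(s).$$
By Assumption 2, $S_j(s)=S_j(t)$ if risk $j$ does not act on $(s,t]$. In the same way, $R_j(s)=R_j(t)$ if no other risk acts there.

For risk 1 this gives $S_1(1)=1$ and $R_1(2)=R_1(1)=a$. Assumption 2 and the value of $\pi(2)$ then give $S_1(3)=S_1(2)=b$. For risk 2 it gives $S_2(2)=S_2(1)=1$, $R_2(1)=a$ and $R_2(3)=R_2(2)=\pi(2)$. Hence $S_2(3)=c$.

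*Step (c): comparing the two models.* Every latent vector satisfies
$$\{C_1>3\}\subset\{T_1\le1\}\cup\{T_2>3,\,C_2>1\}.$$
In the limit, $R_1(3)\le\mathcal K_2(c,a)$. Therefore $\pi(3)=\mathcal K_1[b,R_1(3)]\le\mathcal K_1[b,\mathcal K_2(c,a)]$, which is (S5).

*Step (d): associativity.* Interchanging risks 1 and 2, and $b$ and $c$, reverses (S5), so it is an equality. Setting $a=1$ gives $\mathcal K_2(c,b)=\mathcal K_1(b,c)$. The equality then reads
$$\mathcal K_1[\mathcal K_1(b,a),c]=\mathcal K_1[b,\mathcal K_1(a,c)].$$
By Assumption 2, $\mathcal K_1(s,s)<\mathcal K_1(s,1)=s$ for $0<s<1$. An associative copula with this property is Archimedean (Ling, 1965; Nelsen, 2006, Theorem 4.1.6). It is then symmetric, so $\mathcal K_2=\mathcal K_1$.

The argument applies to any two modelled risks together with any third risk. If $m=d$, Proposition 2(iii) gives 3-monotonicity. $\square$

**Proof of Proposition 5.** Here $u_j$ and $v_j$ are computed from the generator with parameter $\theta_j$, so $du_j=\pi^{-1-\theta_j}dF_j$ and $dv_j=\pi^{-1-\theta_j}d(F-F_j)$.

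(i) For $x<y$ we have $H_j(x,y)\ge\pi(y)$, and
$$H_i(y,x)^{-\theta_i}=\pi(x)^{-\theta_i}+\theta_i\int_x^y\pi^{-1-\theta_i}p_i\,dF\ge\varepsilon\,\pi(y)^{-\theta_i}.$$
With $r=\pi(y)/\pi(x)$, inequality (3) gives $\varepsilon r^{1+\theta_j}\le\varepsilon^{-1-1/\theta_i}r^{1+\theta_i}$. That is,
$$(\theta_i-\theta_j)\log(1/r)\le(2+1/\theta_i)\log(1/\varepsilon).$$
Since $F$ is continuous, $x$ can be chosen outside the exceptional null set with $\pi(x)$ arbitrarily close to one. Letting $y\to\infty$ proves (4). If $A=\infty$, take $i$ with the largest parameter to conclude that all parameters are equal. The converse follows from Proposition 2.

(ii) It suffices to treat $m=d$. Put $p=1/d$, $q=1-p$, $s=\log(\pi(x)/\pi(y))\in[0,A]$, and
$$\ell_r(\vartheta,s)=\vartheta^{-1}\log(1-r+re^{\vartheta s}),\qquad r\in\{p,q\}.$$
Lemma 1 gives $H_j(x,y)=\pi(x)e^{-\ell_q(\theta_j,s)}$ and $H_j(y,x)=\pi(x)e^{-\ell_p(\theta_j,s)}$. So (3) holds if
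$$(1+\theta_i)\ell_p(\theta_i,s)\le(1+\theta_j)\ell_q(\theta_j,s)\quad\text{for all }i\ne j. \tag{S6}$$
For finite $y$, the densities of $\mu_j$ and $\nu_j$ with respect to $dF(x)\,d(-\log\pi)(y)$ are
$$pq(1+\theta_j)\exp\{\theta_js-(1+2\theta_j)\ell_r(\theta_j,s)\}, \tag{S7}$$
with $r=q$ and $r=p$ respectively. Since $\ell_q\ge\ell_p$, we have $\mu_j\le\nu_j$ there for positive $\theta_j$, which gives (C3).

Both $\ell_r$ and $\partial_\vartheta(\vartheta\ell_r)$ lie in $[0,s]$, so $|\partial_\vartheta\ell_r|\le s/\vartheta$. Hence there is $M=M(\theta)$ such that, for parameters in $[\theta/2,2\theta]$, the function $(1+\vartheta)\ell_r$ is Lipschitz in the parameter with constant $Ms$, and the logarithm of (S7) with constant $M(1+s)$.

The difference $\ell_q(\theta,s)-\ell_p(\theta,s)$ vanishes at $s=0$ and has a positive derivative for all $s\ge0$. For some $\zeta=\zeta(\theta,d)>0$ it is therefore at least $\zeta\min(s,1)\ge\zeta s/(1+A)$.

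Choose $c\le\theta/2$ with $2Mc\le\min(\zeta,\log2)$. Then (S6) holds. Also $\nu_j\le2\nu_i$ for finite $y$ and all $i,j$. As $d\ge3$, this gives $\mu_j\le\nu_j\le\sum_{i\ne j}\nu_i$, which is (C2). Apply Remark S1 and Proposition 1.

(iii) Suppose $\theta_1<\theta_i$ for all $i\ge2$. Since $T_1$ is finite, $u_1(x_0)>0$ for some $x_0$. Apply (C1) with $I=(0,x_0]$ and $y>x_0$. A Clayton copula with positive parameter dominates the independence copula, so $H_1(x,y)\ge S_1(x_0)R_1(y)$ for $x\in I$. Also $H_i(y,x)\le S_i(y)$. By (2), there is a constant $M_1$ with
$$R_1(y)^{1+\theta_1}\le M_1S_i(y)^{1+\theta_i},\qquad i\ge2,\quad y>x_0. \tag{S8}$$

Since $C_1$ is finite, the continuous function
$$W(y)=R_1(y)^{-\theta_1}=1+\theta_1\sum_{i\ge2}\int_0^y\pi^{-1-\theta_1}dF_i$$
tends to infinity. For large $y$, choose $y'<y$ with $W(y')=W(y)/2$. Some $i=i(y)\ge2$ then satisfies
$$\theta_1\int_{y'}^y\pi^{-1-\theta_1}dF_i\ge\frac{W(y)}{2d}.$$
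On $(y',y]$ we have $\pi\le R_1(y')=2^{1/\theta_1}R_1(y)$. Hence
$$S_i(y)^{-\theta_i}\ge\theta_i\int_{y'}^y\pi^{-1-\theta_i}dF_i\ge\frac{\theta_i}{2d\theta_1}\big[2^{1/\theta_1}R_1(y)\big]^{-(\theta_i-\theta_1)}R_1(y)^{-\theta_1}.$$
So $S_i(y)\le M_2R_1(y)$, with $M_2$ independent of $y$. Inserting this into (S8) shows that $R_1(y)^{\theta_1-\theta_{i(y)}}$ stays bounded. This is impossible, because $R_1(y)\to0$ and $\min_{i\ge2}\theta_i>\theta_1$. $\square$
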